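# A Sharp Threshold on the Number of Factors for Asymptotic Equivalence in Fixed Design Additive Models with Periodic Sobolev Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that an additive function $\sum_{j=1}^p f_j(x_j)$ is observed with normal errors at $n$ fixed design points, each $f_j$ lying in a periodic Sobolev ball of smoothness $\beta>1/2$. We ask for how many factors these $n$ runs can be asymptotically equivalent, in the sense of Le Cam, to $p$ separate one-factor experiments of $n$ runs each. We prove that such designs exist if and only if
$$p=o\big(n^{(2\beta-1)/\max(4,\,2\beta+1)}\big).$$
For $\beta<3/2$ and every $p\ge2$, the smallest Le Cam distance between a fixed design and $p$ independent white noise experiments has the exact order $\min\{1,pn^{-(2\beta-1)/4}\}$, and a permutation design attains this order. For every $\beta>1/2$, a typical design made of independent random permutations fails at a polynomially smaller number of factors.

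**Key Words:** Fixed design additive model; Le Cam distance; Optimal design; Orthogonal array; Permutation design.

## 1. INTRODUCTION

With $n$ runs and $p$ controlled variables, the additive regression model is
$$Y_i=\sum_{j=1}^p f_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The classical argument for varying all factors together is that each run then serves every factor. Ideally, one experiment of $n$ runs does the work of $p$ one-factor experiments with $np$ runs in all. For factors with finitely many levels, orthogonal arrays achieve this (Hedayat, Sloane and Stufken 1999). For unknown smooth $f_j$ it can hold only approximately, and only if $p$ is not too large.

Stone (1985) showed that for fixed $p$ an additive function can be estimated at the univariate rate. Horowitz, Klemelä and Mammen (2006) showed that one component can be estimated asymptotically as well as if the others were known. Baek and Wehrly (1996) raised the question of the design. They assigned the levels $1/n,\dots,n/n$ of each factor to the runs by a random permutation, and obtained the univariate rate for a kernel estimator with $p$ fixed. Orthogonal arrays have since been used to choose subsamples for additive models (Zhang, Wang, Zhang and Wang 2023).

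Le Cam's distance compares two experiments in all decision problems with bounded loss at once. For one factor and equally spaced points, regression is asymptotically equivalent to white noise when the smoothness $\beta$ exceeds $1/2$ (Brown and Low 1996). On periodic Sobolev balls the distance is $O(n^{1/2-\beta})$ (Rohde 2004, Reiß 2008). The work closest to ours is that of Jirak, Meister and Rohde (2026). They give sufficient conditions for equivalence of additive regression and white noise under an i.i.d. random design, with a moderately growing number of components. Their covariates may be dependent, but they are not chosen by the experimenter.

We determine how many factors are possible when the design is chosen as well as it can be. For normal errors and periodic Sobolev components, the necessary and sufficient condition is $p=o(n^{\kappa})$, where
$$\kappa=\frac{2\beta-1}{4}\quad(1/2<\beta\le3/2),\qquad \kappa=\frac{2\beta-1}{2\beta+1}\quad(\beta\ge3/2). \tag{1.2}$$
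The second exponent is what a count of parameters suggests. Below $\beta=3/2$ that count gives the wrong answer. No design can keep even two factors orthogonal beyond frequencies of order $\sqrt n$, and the confounding accumulated over all pairs destroys equivalence while many degrees of freedom remain.

Section 2 gives a lower bound for all fixed designs, two constructions, and the threshold. Section 3 compares the constructions with random permutations. Section 4 discusses what remains open, and the proofs are in the Appendix.

## 2. OPTIMAL FIXED DESIGNS FOR ADDITIVE MODELS

Write $e(x)=e^{2\pi\mathrm ix}$. We assume the following conditions in (1.1).

(A1) The design $X=(x_{ij})\in[0,1]^{n\times p}$ is non-random, and $p\ge2$.

(A2) Each $f_j(x)=\sum_{k\ne0}c_{jk}e(kx)$ is real valued, with $\sum_k|k|^{2\beta}|c_{jk}|^2\le L^2$. Here $\beta>1/2$ and $L>0$ are fixed.

(A3) The errors are independent $N(0,1)$ variables.

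Any other known error variance can be absorbed in $L$. Throughout, $c$ and $C$ are positive constants depending only on $\beta$ and $L$, and $n$ exceeds a number depending only on $\beta$ and $L$. We call $X$ a *permutation design* if each column is a permutation of $1/n,\dots,n/n$.

Let $\mathcal E(X)$ be the experiment (1.1). Let $\mathcal S$ be the experiment in which the factors are studied separately, so that we observe the $np$ independent variables $f_j(i/n)+\varepsilon_{ij}$. Its continuous version $\mathcal W$ consists of the $p$ independent white noise observations
$$dZ_j(t)=f_j(t)\,dt+n^{-1/2}dW_j(t),\qquad 0\le t\le1 .$$

The Le Cam distance $\Delta$ between two experiments is the infimum of those $\delta$ for which each can be transformed into the other, by a Markov kernel free of the parameter, with total variation error at most $\delta$ for every parameter value. Thus $\Delta\le1$, and risks for losses in $[0,1]$ can be matched within $\Delta$. Put $\Delta(X)=\Delta(\mathcal E(X),\mathcal W)$ and
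$$K=\min\{\sqrt n,\;n/p\},\qquad \psi=\min\{1,\;pK^{1/2-\beta}\}. \tag{2.1}$$
An orthogonal array of strength two with $q$ levels needs $n\ge q^2$ and $n>p(q-1)$. So $K$ is the order of the largest number of levels that these two bounds allow.

**Theorem 1.** Under (A1)–(A3), every design satisfies $\Delta(X)\ge c\psi$.

We next describe two designs. Random choices are used only to find them. Once drawn, the design is fixed, and the $f_j$ may depend on it.

*Design A.* Let $\ell\ge p$ be a prime, and index $\ell^2$ runs by $(a,g)\in\mathbb Z_\ell^2$. Divide the levels $1/\ell^2,\dots,1$ into $\ell$ cells of $\ell$ consecutive levels. Put factor $j$ of run $(a,g)$ in cell $a+jg \pmod \ell$. Independently for each factor and cell, give the $\ell$ levels to the $\ell$ runs in random order. This is the orthogonal array-based Latin hypercube of Tang (1993). For general $n$ we stack at most 28 such blocks and replace each column by its ranks divided by $n$.

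*Design B.* Let $\ell>\max(p,q)$ be a prime, and start from the lattice
$$x^0_{ij}=a/q+jg/\ell \pmod 1,\qquad i=(a,g)\in\mathbb Z_q\times\mathbb Z_\ell . \tag{2.2}$$
For $m=2$ or $3$, replace run $i$ by the $m$ runs
$$x^0_{ij}+\eta^s_{ij}\pmod 1,\qquad \eta^s_{ij}=\xi^s_{ij}-\xi^{s+1}_{ij},\quad s\in\mathbb Z_m, \tag{2.3}$$
where the $\xi^s_{ij}$ are independent and uniform on $[0,1/\ell]$. In (2.2) all $p$ factors are confounded at frequency $\ell$, and the displacements remove this. They sum to zero over $s$, as in the antithetic rule of Haber (1967), so they disturb low frequencies only to second order. For general $n$ we stack at most eight such blocks, with $q$ of order $K$.

**Theorem 2.** Assume (A1)–(A3).

(a) If $\beta<3/2$, there is a permutation design with $\Delta(X)\le C\psi$.

(b) For every $\beta>1/2$ there is a design with
$$\Delta(X)\le C\sqrt{np}\,K^{-\beta}+Cn^{-1/4}\log n. \tag{2.4}$$
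The last term can be omitted if $\beta<2$.

Whenever these bounds are not trivial, they are obtained from Designs A and B respectively. Theorems 1 and 2(a) give
$$\inf_X\Delta(X)\asymp\min\{1,\;pn^{-(2\beta-1)/4}\}\qquad(1/2<\beta<3/2,\ p\ge2). \tag{2.5}$$
Thus a second factor already slows the univariate rate $n^{1/2-\beta}$ to its square root, whatever the design.

For $p\ge\sqrt n$ we have $\sqrt{np}\,K^{-\beta}=pK^{1/2-\beta}$. In that range $\psi$ is again the exact order, provided that $\beta<2$ or $\psi\ge n^{-1/4}\log n$. The threshold itself is settled for all $\beta>1/2$.

**Corollary 1.** Assume (A1)–(A3), let $p=p_n$, and define $\kappa$ by (1.2). The following are equivalent.

(i) There are designs $X_n$ with $\Delta(\mathcal E(X_n),\mathcal S)\to0$.

(ii) There are designs $X_n$ with $\Delta(\mathcal E(X_n),\mathcal W)\to0$.

(iii) $p_n=o(n^\kappa)$.

Under (iii), any estimator, test or confidence set based on the $np$ separate runs has a counterpart based on $n$ runs with asymptotically the same risk, for every uniformly bounded loss.

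## 3. COMPARISON WITH RANDOM PERMUTATIONS

Suppose that the design of Baek and Wehrly is drawn once and then regarded as fixed.

**Proposition 1.** Assume (A2) and (A3), and let the columns of $X$ be independent uniform permutations of $1/n,\dots,n/n$. If $p\ge n^{(2\beta-1)/(4\beta+2)}$, then $\Delta(X)\ge c$ with probability tending to one.

The table compares this exponent with the optimal one and with the parameter count $(2\beta-1)/(2\beta+1)$.

| $\beta$ | Random permutations have failed by | Threshold for the best design | Parameter count |
|---|---|---|---|
| $3/4$ | $n^{1/10}$ | $n^{1/8}$ | $n^{1/5}$ |
| $1$ | $n^{1/6}$ | $n^{1/4}$ | $n^{1/3}$ |
| $3/2$ | $n^{1/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| $2$ | $n^{3/10}$ | $n^{3/5}$ | $n^{3/5}$ |
| $3$ | $n^{5/14}$ | $n^{5/7}$ | $n^{5/7}$ |

The gain is a power of $n$ for every $\beta>1/2$. For $\beta\ge3/2$, the threshold for the best design is the square of the number of factors in Proposition 1.

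## 4. CONCLUDING REMARKS

For normal errors and periodic Sobolev components, we have found how many factors a fixed design can carry while remaining equivalent to separate one-factor experiments. For $\beta>3/2$ the limit comes from additive functions that vanish at every design point. For $\beta<3/2$ it comes from unavoidable confounding at frequencies of order $\sqrt n$.

Three questions remain. First, for $\beta\ge3/2$ we have not found the exact order of the distance everywhere below the threshold; in particular our bounds differ when $p=o(\sqrt n)$. Second, for $\beta<3/2$ we do not know whether more factors are possible if the design is only required to be at least as informative as $\mathcal S$. Third, Theorem 1 applies to each realization of a randomized design, but it does not cover risks averaged over the randomization, or sequential designs.

## 5. APPENDIX: PROOFS

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard normal distribution function.

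For an integer $M\ge1$, let $\varphi(x)\in\mathbb R^{2M}$ have the entries $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, $1\le k\le M$. Then $|\varphi(x)|^2=2M$. Let $A_M$ be the $n\times2pM$ matrix with rows $n^{-1/2}(\varphi(x_{i1})^T,\dots,\varphi(x_{ip})^T)$, and put
$$H_M=A_M^TA_M-I.$$
Subscripts $j,l$ denote the blocks belonging to the factors. After a unitary change of basis within each factor, $A_M$ has entries $n^{-1/2}e(kx_{ij})$, $0<|k|\le M$. We use this form when computing norms.

If $f_j=n^{-1/2}\theta_j^T\varphi$, then $\mathcal E(X)$ and $\mathcal W$ reduce to observing $N(A_M\theta,I)$ and $N(\theta,I)$. Condition (A2) holds on
$$\Theta_M=\{\theta:\ |\theta_j|^2\le\rho\text{ for all }j\},\qquad \rho=nL^2M^{-2\beta}.$$
Comparing the best tests of $\theta$ against $-\theta$ gives
$$\Delta(X)\ge\big|\Phi(|A_M\theta|)-\Phi(|\theta|)\big|,\qquad\theta\in\Theta_M. \tag{5.1}$$

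We use the following published results.

(T1) The total variation distance between products of Bernoulli laws with parameter vectors $\pi$ and $\pi'$ is at least $c\min(1,|\pi-\pi'|)$ (Kontorovich 2025).

(T2) If $\zeta$ is a vector of independent random signs and $B$ is a matrix, then $P(|B\zeta|>\|B\|_F+u\|B\|)\le2e^{-cu^2}$ (Rudelson and Vershynin 2013).

(T3) Let $\Gamma$ be a $D\times k$ standard Gaussian matrix, $k\le D$, and let $\|V\|\le1$. Each of the inequalities
$$s_{\min}(\Gamma)\ge\sqrt D-\sqrt k-u,\qquad \|V\Gamma\|\le\|V\|_F+\sqrt k+u,\qquad \|V\Gamma\|_F\le\sqrt k\|V\|_F+u$$
fails with probability at most $e^{-u^2/2}$. These follow from the inequalities of Gordon (1985) and Gaussian concentration.

(T4) Let $Z_i$ be independent centered random matrices with at most $d\ge2$ rows and columns. Suppose that $\|Z_i\|\le R$, that $\sum EZ_iZ_i^*$ and $\sum EZ_i^*Z_i$ have norm at most $\sigma^2$, and that $\sum E|\mathrm{tr}(T^*Z_i)|^2\le v^2\|T\|_F^2$ for all $T$. Then
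$$\Big(E\big\|\textstyle\sum Z_i\big\|^2\Big)^{1/2}\le C\{\sigma+(v+R)\log^2d\}.$$
This follows from the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3), which builds on Bandeira, Boedihardjo and van Handel (2023). One applies it to the self-adjoint dilation, integrates the tail bound and uses Young's inequality.

(T5) Every large $n\equiv5\pmod{24}$ is a sum of five squares of primes, each square being $(1+o(1))n/5$ (Kumchev and Li 2012). Every large odd $n$ is a sum of three primes, each $(1+o(1))n/3$ (Matomäki, Maynard and Shao 2017).

The first lemma adapts the sign-guessing argument of Brown and Zhang (1998).

**Lemma 1.** Let $B$ have orthonormal columns, with $B^TH_MB$ diagonal, and let $0<t\le1$. Suppose that $tB\zeta\in\Theta_M$ with probability at least $1-\alpha$ for independent random signs $\zeta$. Then
$$\Delta(X)\ge ct\min(1,\|B^TH_MB\|_F)-\alpha.$$

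**Proof.** Let $\lambda_a\ge-1$ be the diagonal entries. Choose an index set $I$ on which they have one sign and which carries at least half of $\sum\lambda_a^2$.

Take the prior $\theta=tB\zeta$, defining both Gaussian models for all $\zeta$. By sufficiency we observe independent $N(t\zeta_a,1)$ variables in $\mathcal W$, and independent $N(t\sqrt{1+\lambda_a}\,\zeta_a,1)$ variables in $\mathcal E(X)$.

The task is to guess $\zeta_a$ for $a\in I$. The guess succeeds if the indicators of the correct answers lie in a given increasing set $F\subset\{0,1\}^I$. The signs are independent under the posterior, so it is optimal to guess the signs of the observations. The indicators are then independent Bernoulli variables, with parameters $\Phi(t)$ in one experiment and $\Phi(t\sqrt{1+\lambda_a})$ in the other.

One parameter vector dominates the other. The likelihood ratio set is therefore increasing, and we take it as $F$. The two optimal success probabilities now differ by the total variation distance of the two product laws. They also differ by at most $\Delta(X)+\alpha$. Since $|\Phi(t\sqrt{1+\lambda_a})-\Phi(t)|\ge ct\min(1,|\lambda_a|)$, (T1) completes the proof. ∎

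The second lemma uses a Fejér kernel argument from discrepancy theory (Montgomery 1994).

**Lemma 2.** Let $2\le p\le\sqrt n$, $M=\lceil2\sqrt n\rceil$ and $H=H_M$. For every design and every set $J$ of at least two factors, at least half of the $j\in J$ satisfy
$$\sum_{l\in J}\|H_{jl}\|_F^2\ge|J|/4 .$$
In particular, $\|H_{JJ}\|_F^2\ge|J|^2/8$.

**Proof.** Put $b_j=\sum_{0<|k|\le M}|n^{-1}\sum_ie(kx_{ij})|^2$. The kernel $F(x)=\sum_{|k|\le M}(1-\frac{|k|}{M+1})e(kx)$ is nonnegative, and $F(0)=M+1$. Hence for $j\ne l$,
$$4\le\frac{(M+1)^2}{n}\le\frac1{n^2}\sum_{i,i'}F(x_{ij}-x_{i'j})F(x_{il}-x_{i'l})\le1+b_j+b_l+\|H_{jl}\|_F^2 .$$
So $\|H_{jl}\|_F^2\ge1$ whenever $b_j,b_l<1$.

Each $k$ with $0<|k|\le M$ is a difference of two such frequencies in at least $M-1\ge p$ ways. So $\|H_{jj}\|_F^2\ge p$ whenever $b_j\ge1$.

If at least half of the $j\in J$ have $b_j\ge1$, we use those factors. Otherwise $u>|J|/2$ of them have $b_j<1$. Then $u\ge2$, and for each of these factors the sum is at least $u-1\ge|J|/4$. ∎

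**Proof of Theorem 1.**

*Case 1: $p\ge\sqrt n$.* Take $M=\lfloor n/p\rfloor+1$, and let $\theta$ maximize $|\theta|$ on $\Theta_M\cap\ker A_M$. Suppose that $|\theta_j|^2<\rho$ for at least $p/2$ factors. These factors have at least $pM>n$ coordinates, so they support a nonzero $w\in\ker A_M$. For small $\epsilon$, one of $\theta\pm\epsilon w$ contradicts maximality.

Thus $|\theta|^2\ge p\rho/2$, and (5.1) gives $\Delta(X)\ge c\min(1,\sqrt{p\rho})\ge c\psi$. Here we used $M\le2K$ if $p\le n$, and $M=1$ otherwise.

From now on $p<\sqrt n$. Put
$$M=\lceil2\sqrt n\rceil,\quad H=H_M,\quad d=2pM,\quad r=p\rho,\quad\lambda=\sqrt{p/M}\le1 .$$
Then $\rho\asymp n^{1-\beta}$ and $\psi\asymp\min(1,\sqrt r\lambda)$.

*Case 2: $\beta\ge3/2$.* Here $r\le C$. Let $u=\sqrt{\rho/(2M)}\,\zeta\in\Theta_M$, with random signs $\zeta$. By the Khintchine–Kahane inequality and Lemma 2,
$$E\sum_j|(Hu)_j|\ge c\sqrt{\rho/M}\sum_j\Big(\sum_l\|H_{jl}\|_F^2\Big)^{1/2}\ge cp\sqrt\rho\,\lambda .$$
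Fix a $u$ for which the sum is at least this large. Let $w_j$ have length $\sqrt\rho$ and the direction of $(Hu)_j$, so that $w^THu\ge cr\lambda$. By polarization, one of the vectors $\theta=(u\pm w)/2\in\Theta_M$ has $Q=|\theta^TH\theta|\ge cr\lambda$. Since $|\theta|\le\sqrt r$,
$$\big||A_M\theta|-|\theta|\big|\ge\frac{Q}{2\sqrt r+\sqrt Q}\ge c\sqrt r\lambda .$$
As $|\theta|\le C$, (5.1) gives the claim.

*Preparation for $\beta<3/2$.* By setting the other components to zero, we may assume that $p\le\lceil n^{(2\beta-1)/4}\rceil$. This does not change $\psi$, and it gives $\lambda\le n^{-c}$.

We need many directions in which $H$ is large, and they must be spread over the factors. Given $8\le h\le M$, put $m=\lfloor ph/4\rfloor$ and choose orthonormal vectors $w_1,\dots,w_m$ as follows. Call a factor open while the squared lengths of its blocks in the vectors already chosen sum to less than $h$. Let $w_a$ maximize $|w^THw|$ over the unit vectors that are supported on the open factors and orthogonal to $w_1,\dots,w_{a-1}$. Then
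$$\sum_{a\le m}|(w_a)_j|^2\le h+1\quad\text{for every }j. \tag{5.2}$$

At most $m/h\le p/4$ factors are ever closed. The set $J$ of the remaining factors has at least $\max(2,3p/4)$ elements, so Lemma 2 gives $\|H_{JJ}\|_F^2\ge p^2/16$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $H_{JJ}$. There are at least $2m$ and at most $d$ of them. Among the $2a-1$ eigenvalues of largest modulus, $a$ have the same sign. The span of their eigenvectors contains a unit vector orthogonal to $w_1,\dots,w_{a-1}$. Hence
$$|w_a^THw_a|\ge s_{2a-1}. \tag{5.3}$$

*Case 3: $\beta<1$.* Take $h=\rho$, which grows like a power of $n$ and is $o(M)$. Let $B$ be an orthonormal basis of the span of the $w_a$ with $B^THB$ diagonal. By (5.3),
$$\|B^THB\|_F^2\ge\frac12\sum_{a\le2m}s_a^2\ge\frac md\|H_{JJ}\|_F^2\ge cr\lambda^2 .$$
By (5.2), the row blocks of $B$ satisfy $\|B_j\|_F^2\le\rho+1$ and $\|B_j\|\le1$. By (T2), $\max_j|B_j\zeta|\le C\sqrt\rho$ except with probability $2pe^{-c\rho}=o(\psi)$. Lemma 1, with a small constant $t$, gives the claim.

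*Case 4: $1\le\beta<3/2$.* Now $\rho\le C$, so the directions must be spread more thinly. Take $h=\log^2n$. We first show that
$$\sum_{a\le2m}s_a\ge cm\lambda .$$
This is clear if $s_{2m}^2\ge p^2/(32d)=\lambda^2/64$. Otherwise $\sum_{a\le2m}s_a^2\ge p^2/32$. The sum is then at least $cp$, and $p\ge m\lambda$ because $h\lambda\le1$.

By (5.3), the numbers $e_a=w_a^THw_a$ satisfy $\sum|e_a|\ge cm\lambda$. Let $I$ be the larger of the sets $\{a:e_a\ge0\}$ and $\{a:e_a<0\}$. Then $\sum|e_a|=|2\sum_Ie_a-\sum e_a|$. Using either $I$ or all the indices, we obtain a matrix $V$ whose columns are $D\ge m/2$ of the $w_a$, with
$$|\mathrm{tr}(V^THV)|\ge cD\lambda,\qquad\|V_j\|_F^2\le h+1,\qquad D\asymp ph .$$

Put $k=\lceil\min(r,p)\rceil\le D/16$. Let $\Gamma$ be a $D\times k$ standard Gaussian matrix and $B=V\Gamma(\Gamma^T\Gamma)^{-1/2}$. By (T3), except with probability $(2p+1)e^{-ch}$,
$$\|B_j\|_F^2\le Ckh/D,\qquad\|B_j\|^2\le C(k+h)/D\qquad\text{for all }j. \tag{5.4}$$
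By rotation invariance, $E\,\mathrm{tr}(B^THB)=(k/D)\,\mathrm{tr}(V^THV)$. The trace is always at most $kd$ in modulus, and the exceptional probability is smaller than any negative power of $n$. So some $B$ satisfies both (5.4) and $|\mathrm{tr}(B^THB)|\ge ck\lambda$. For this $B$,
$$\|B^THB\|_F\ge c\sqrt k\,\lambda .$$
Rotate its columns to make $B^THB$ diagonal, which changes none of these norms.

If $k\le h$, use $|B_j\zeta|\le\sqrt k\|B_j\|$. If $k>h$, use (T2) with $u=\sqrt h$. In both cases
$$\max_j|B_j\zeta|^2\le Ckh/D\le Ck/p$$
except with probability $2pe^{-ch}=o(\psi)$. Lemma 1 therefore applies with $t=c\min(1,\sqrt r)$. Since $r\le Cp$, we have $k\asymp\max(1,r)$, and so $\Delta(X)\ge c\min(1,\sqrt r\lambda)$. ∎

For the upper bounds, put $N=n^{1/(2\beta+1)}$ and
$$\gamma_M=\max_{|u|=1}\big||A_Mu|-1\big|\le\min(\|H_M\|,\|H_M\|^{1/2}).$$
The number $\gamma_M$ is nondecreasing in $M$, and is a 1-Lipschitz function of $A_M$ in operator norm. For a stack of designs it is at most the largest of the values for the blocks, because $A_M^TA_M$ is a weighted average of the blocks' matrices.

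The next lemma is a form of the two-level triangular construction of Reiß (2008), which extends an idea of Brown, Cai, Low and Zhang (2002).

**Lemma 3.** For every design,
$$\Delta(X)\le C\sqrt{np}\sum_{M\ge N}M^{-\beta}\gamma_M, \tag{5.5}$$
where $M$ runs over the powers of two.

**Proof.** Let $M_1$ be the first $M$ in the sum, so that $\sqrt{pM_1}\asymp\sqrt{np}\,M_1^{-\beta}$. We may assume $\gamma_{M_1}\le1/2$, since otherwise (5.5) is trivial. Let $M_0$ be the last $M$ with $\gamma_M\le1/2$. It exists because $\gamma_M\ge1$ when $2pM>n$.

Let $\theta$ be $\sqrt n$ times the vector of all real Fourier coefficients. Split it into the band $k\le M_1$ and the bands $M/2<k\le M$ for $M>M_1$. By (A2), the part in a band $M>M_1$ has length at most $C\sqrt{np}\,M^{-\beta}$.

For $M>M_0$ we have $1+\|A_M\|\le5\gamma_M$. Deleting these bands therefore moves the mean in either experiment by at most the right side of (5.5). This also bounds the change in total variation.

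For the remaining bands write $A_{M_0}^TA_{M_0}=U^TU$, where $U$ is block upper triangular with positive definite diagonal blocks. By sufficiency, regression is equivalent to observing $N(U\theta,I)$. The leading part $U_M$ of $U$ satisfies $U_M^TU_M=I+H_M$, and $\|H_M\|\le3\gamma_M$.

For $M>M_1$, let $(H',H'')$ be the last block column of $H_M$, with $H''$ on the diagonal. The last block column of $U_M$ then consists of
$$S=U_{M/2}^{-T}H'\qquad\text{and}\qquad(I+H''-S^TS)^{1/2}.$$
Since $\|U_{M/2}^{-1}\|\le2$, the restriction of $U-I$ to band $M$ has norm at most $C\gamma_M$.

Now multiply the first band of a white noise observation $N(\theta,I)$ by the invertible matrix $U_{M_1}$. The covariance of the result differs from $I$ by at most $C\sqrt{pM_1}\,\gamma_{M_1}$ in Frobenius norm, and its eigenvalues lie in $[1/4,9/4]$. Its mean differs from $U\theta$ by at most $C\sqrt{np}\sum_{M>M_1}M^{-\beta}\gamma_M$. Pinsker's inequality bounds its total variation distance from $N(U\theta,I)$ by the right side of (5.5). The map is invertible, so the bound holds in both directions. ∎

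**Proof of Theorem 2(a).**

If $p>n^{(2\beta-1)/4}$, then $\psi=1$ and any permutation design will do. So let $p\le n^{(2\beta-1)/4}\le n^{1/2-c}$.

Choose a prime in $[\sqrt n/20,\sqrt n/10]$. Its square is $1$ modulo 24. Subtracting at most 23 copies of this square from $n$ and applying (T5), we write $n$ as a sum of at most 28 squares of primes $\ell\asymp\sqrt n$. These primes exceed $p$.

*Step 1: one block.* Consider Design A with $n_0=\ell^2$ runs. Let $N\le M<n_0/2$, and put
$$\omega=\min(1,M/\sqrt n),\qquad\delta=pM/n .$$
Write $n_0^{-1/2}\varphi(x_{ij})=a_{ij}+b_{ij}$, where $a_{ij}$ is the average over the levels of the cell.

The diagonal blocks of $H_M$ vanish because the levels are equally spaced. For $j\ne l$, each pair of cells occurs in exactly one run, and $\varphi$ averages to zero over the levels. Hence $\sum_ia_{ij}a_{il}^T=0$. It follows that $H_M=S+S^T+Q$, where $S$ and $Q$ have zero diagonal blocks and
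$$S_{jl}=\sum_ia_{ij}b_{il}^T,\qquad Q_{jl}=\sum_ib_{ij}b_{il}^T\qquad(j\ne l).$$

*Step 2: passing to independent levels.* Let $b'_{ij},S',Q'$ be the same quantities when all levels are drawn independently and uniformly from their cells. We compare the two schemes by a coupling in the spirit of Hoeffding (1963).

For each factor and cell, start with the independent draws. Give each level that was drawn to one of the runs that drew it, chosen at random. Distribute the unused levels at random among the other runs. By symmetry the result is a uniform ordering, so the resulting $X$ has the law of Design A.

Also by symmetry, given $X$, an original draw equals the final level with probability $\vartheta=1-(1-1/\ell)^\ell$, and is otherwise uniform on the other levels of the cell. Thus $E(b'_{ij}\mid X)=\tau b_{ij}$, where
$$\tau=\vartheta-(1-\vartheta)/(\ell-1)\ge1/4 .$$
Different factors are conditionally independent, so $E(S'\mid X)=\tau S$ and $E(Q'\mid X)=\tau^2Q$. By Jensen's inequality,
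$$E\|H_M\|\le8E\|S'\|+16E\|Q'\| .$$

*Step 3: matrix concentration.* Both $S'$ and $Q'$ are sums of independent centered matrices $Z_i$, where $Z_i$ is $y_iz_i^T$ with its diagonal blocks removed. Here $z_i=(b'_{ij})_j$, and $y_i$ is either $(a_{ij})_j$ or $z_i$. We have
$$|y_{ij}|^2\le CM/n,\qquad|z_{ij}|^2\le C\omega^2M/n,\qquad\sum_iEy_iy_i^T\preceq I,\qquad\sum_iEz_iz_i^T\preceq C\omega^2I. \tag{5.6}$$

The first two bounds follow from $|\varphi|=\sqrt{2M}$ and $|\varphi'|\le2\pi M\sqrt{2M}$. For the last two, choose a run uniformly at random. Its levels are pairwise independent and uniform, and its blocks $y_{ij},z_{ij}$ are centered functions of the $j$th level. So both sums are block diagonal. The diagonal blocks are the between-cell or within-cell covariance matrices of $\varphi$, which add up to $I$. Finally, the average within-cell variance of $f=u^T\varphi$ is at most $\ell^{-2}\int(f')^2\le(2\pi M/\ell)^2|u|^2$.

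We apply (5.6) to $y_iz_i^T$ and to its block diagonal part. This shows that we may take $R=C\omega\delta$ and $\sigma=C\omega\sqrt\delta$ in (T4).

To bound $v$, write $\mathrm{tr}(T^TZ_i)=\sum_{j\ne l}y_{ij}^TT_{jl}z_{il}$. The terms are centered, and terms with disjoint pairs of factors are independent. Each pair meets at most $4p$ ordered pairs. Using pairwise independence in a random run once more,
$$\sum_iE\{\mathrm{tr}(T^TZ_i)\}^2\le4p\sum_{j\ne l}\sum_iE(y_{ij}^TT_{jl}z_{il})^2\le\frac{Cp\omega^2}{n}\|T\|_F^2 .$$
Since $M\ge N$, this gives $v\log^2n\le C\omega\sqrt\delta$. Therefore
$$E\|H_M\|\le C\omega(\sqrt\delta+\delta\log^2n).$$
Using $\gamma_M\le\|H_M\|$ when $\delta\le1$, and $\gamma_M\le\|H_M\|^{1/2}$ when $\delta>1$, we obtain
$$E\gamma_M\le\begin{cases}C\omega\sqrt\delta,&\delta\le\log^{-4}n,\\ C\sqrt\delta\log^2n,&\delta>\log^{-4}n.\end{cases} \tag{5.7}$$

*Step 4: stacking and ranking.* The stack of the blocks satisfies (5.7) for $N\le M\le cn$. In each of its columns, the number of entries in $(0,x]$ lies between $nx-28$ and $nx$. The $i$th smallest entry $x_{(i)}$ is thus within $28/n$ of $i/n$. Replace it by $i/n$, breaking ties arbitrarily. The result is a permutation design.

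For $f=u^T\varphi$, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_i\{f(x_{(i)})-f(i/n)\}^2\le\frac C{n^2}\int(f')^2\le C(M/n)^2|u|^2 .$$
So the ranking changes $A_M$ by at most $C\sqrt p\,M/n\le C\omega\sqrt\delta$, and (5.7) is preserved.

For $M>cn$, every permutation design has $\|A_M\|^2\le p\lceil(2M+1)/n\rceil\le C\delta$. Hence (5.7) holds for all $M\ge N$.

The expected value of the right side of (5.5) is now at most
$$Cp\sum_MM^{1/2-\beta}\min(1,M/\sqrt n)+Cp\log^2n\Big(\frac n{p\log^4n}\Big)^{1/2-\beta}.$$
Because $1/2<\beta<3/2$, the first term is at most $Cpn^{1/4-\beta/2}$. The second is of smaller order because $n/p\ge n^{1/2+c}$. Some realization therefore has $\Delta(X)\le C\psi$. ∎

**Proof of Theorem 2(b).**

We may assume $K\ge1000$, since otherwise (2.4) is trivial. Put $t=\lfloor K/1000\rfloor$ and $u=6t+2\le K/125$. Choose $n_2\equiv n\pmod u$ in $[n/(4u),\,n/(4u)+u)$. Then
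$$n=un_1+(u+1)n_2,\qquad n_1,n_2\ge n/(4u).$$
By (T5), each $n_b$ is a sum of at most four primes of size at least $n_b/7$. If $n_b$ is even, one first subtracts a prime in $[n_b/4,n_b/2]$.

For each prime $\ell$ in $n_1$, take a block of Design B with $(m,q)=(2,3t+1)$. For each prime in $n_2$, take $(m,q)=(3,2t+1)$. The blocks have $n$ runs in all, and in each of them
$$q\asymp K,\qquad q<\ell,\qquad\ell>n/K=\max(p,\sqrt n).$$

Consider one block, and let $n_0=q\ell$. Each column of (2.2) runs through all multiples of $1/n_0$. Let $A^0$ be the matrix with entries $n_0^{-1/2}e(kx^0_{ij})$, $0<|k|\le M$. Its columns $(j,k)$ are normalized characters of $\mathbb Z_q\times\mathbb Z_\ell$. Columns $(j,k)$ and $(l,k')$ coincide if
$$k\equiv k'\pmod q\quad\text{and}\quad kj\equiv k'l\pmod\ell,$$
and are orthogonal otherwise. In particular, they are orthonormal when $M<q/2$. For any $M$, once the columns with $\ell\mid k$ are deleted, each character occurs at most $2M/q+1$ times.

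Fix $s$. For a function $h(k,\eta)$ bounded by one on $|k|\le M$, $|\eta|\le1/\ell$, let $A^s[h]$ have the entries $n_0^{-1/2}e(kx^0_{ij})h(k,\eta^s_{ij})$. We claim that
$$\big(E\|A^s[h]-EA^s[h]\|^2\big)^{1/2}\le C\sqrt{1+M/q}\,\log^2(2+M/q). \tag{5.8}$$

The centered matrix is a sum of independent pieces $Z_{ij}$, supported on disjoint $1\times2M$ blocks. In (T4) we may therefore take $v=R=C\sqrt{M/n_0}$. The matrix $\sum EZ_{ij}Z_{ij}^*$ is diagonal, with entries at most $2pM/n_0\le2M/q$. The matrix $\sum EZ_{ij}^*Z_{ij}$ is block diagonal. Its $j$th quadratic form at $w$ is at most
$$E_\eta\,\frac1{n_0}\sum_i\Big|\sum_kw_kh(k,\eta)e(kx^0_{ij})\Big|^2\le\Big\lceil\frac{2M+1}{n_0}\Big\rceil|w|^2,$$
where $\eta$ has the common law of the $\eta^s_{ij}$. Since $\ell^{-1/2}\log^2(nM)\le C\log^2(2+M/q)$, (T4) gives (5.8).

Write $A^s=A^s[e(k\eta)]$. The block has $I+H_M=m^{-1}\sum_s(A^s)^*A^s$.

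*High frequencies.* Let $M\ge q/2$. The matrix $EA^s$ is $A^0$ with column $(j,k)$ multiplied by $\{\sin(\pi k/\ell)/(\pi k/\ell)\}^2$. This factor is at most one and vanishes when $\ell\mid k$. Hence $\|EA^s\|^2\le2M/q+1$, and (5.8) gives
$$E\gamma_M\le C\sqrt{M/q}\,\log^2(2+M/q). \tag{5.9}$$

*Low frequencies.* Let $M<q/2$. Then $\|EA^s[h]\|\le1$, so $E\|A^s[h]\|^2\le C$. Put $D^s=A^s-A^0$ and $\bar D=m^{-1}\sum_sD^s$.

Taking $h$ proportional to $e(k\eta)-1$ gives $E\|D^s\|^2\le C(M/\ell)^2$. Since $\sum_s\eta^s_{ij}=0$, the linear terms cancel in $\bar D$. Taking $h$ proportional to $e(k\eta)-1-2\pi\mathrm ik\eta$ therefore gives $E\|\bar D\|\le C(M/\ell)^2$. From
$$H_M=(A^0)^*\bar D+\bar D^*A^0+m^{-1}\sum_s(D^s)^*D^s$$
we conclude that
$$E\gamma_M\le C(M/\ell)^2. \tag{5.10}$$

Insert (5.9) and (5.10) in (5.5), and sum over the blocks. As $\beta>1/2$, the high frequencies contribute at most $C\sqrt{np}\,K^{-\beta}$. The low frequencies of a block contribute at most
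$$C\sqrt{np}\,\ell^{-2}\sum_{M<q/2}M^{2-\beta}.$$
For $\beta<2$ this is at most $C\sqrt{np}\,K^{-\beta}$. For $\beta\ge2$ it is at most $C\sqrt n\,\ell^{-3/2}\log n\le Cn^{-1/4}\log n$. Some realization therefore satisfies (2.4). ∎

**Proof of Corollary 1.**

We have
$$pK^{1/2-\beta}=\max\{pn^{-(2\beta-1)/4},\;(p^{2\beta+1}n^{1-2\beta})^{1/2}\}.$$
So (iii) is equivalent to $\psi\to0$, and (ii) implies (iii) by Theorem 1.

For $\beta<3/2$ the converse is Theorem 2(a). For $\beta\ge3/2$ we have $\kappa\le\beta-1$. Then (iii) gives
$$npK^{-2\beta}=\max\{pn^{1-\beta},\;p^{2\beta+1}n^{1-2\beta}\}\to0,$$
and Theorem 2(b) applies.

We compare $\mathcal S$ and $\mathcal W$ as in Rohde (2004). They are exactly equivalent for components with frequencies $|k|<n/2$. The remaining part of $f_j$ has norm at most $Cn^{-\beta}$, both in $L^2$ and in root mean square over the points $i/n$. The latter bound follows from the Cauchy–Schwarz inequality within each residue class of $k$ modulo $n$. Hence
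$$\Delta(\mathcal S,\mathcal W)\le C\sqrt p\,n^{1/2-\beta},$$
which tends to zero whenever $p=O(n^\kappa)$. Thus (iii) implies (i).

If (iii) fails, then $p_n\ge\epsilon n^\kappa$ along a subsequence, for some $\epsilon>0$. Set all but $\lceil\epsilon n^\kappa\rceil$ components to zero. On this submodel $\Delta(\mathcal S,\mathcal W)\to0$, while $\Delta(X_n)$ stays away from zero by Theorem 1. So (i) fails. ∎

**Proof of Proposition 1.**

By passing to a submodel we may take $p=\lceil n^{(2\beta-1)/(4\beta+2)}\rceil$. Let $M=\lceil N\rceil$, so that $\rho\asymp M$ and $p^2M^2\ge n$.

For $j\ne l$, each entry of the complex form of $(H_M)_{jl}$ is a linear permutation statistic with mean zero and mean square $1/(n-1)$. Its fourth moment is $O(n^{-2})$ by Azuma's inequality. So $\|(H_M)_{jl}\|_F^2$ has mean $4M^2/(n-1)$ and variance $O(M^4/n^2)$.

This variable depends only on the relative permutation of columns $j$ and $l$. The variables for different unordered pairs are therefore pairwise independent. Since $p\to\infty$, Chebyshev's inequality gives $\|H_M\|_F^2\ge p^2M^2/n\ge1$ with probability tending to one.

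Let $B$ be an orthonormal eigenbasis of $H_M$. Then $\|B_j\|_F^2=2M$ and $\|B_j\|=1$. By (T2), Lemma 1 applies with a constant $t$ and $\alpha=2pe^{-cM}$, and gives $\Delta(X)\ge c$. ∎
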